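# Selection of Pinwheel Density π by Long-Range Interactions and Noise in Saturated Swift–Hohenberg Models near Threshold

Claude

*Autonomous unpublished manuscript*

**Orientation maps in the visual cortex contain about π pinwheels per hypercolumn. The long-range interaction model accounts for this number by averaging over a family of approximate stationary solutions, but its dynamics has not been proved to select it. Here we prove selection for the full field equation, supplemented by additive noise and a sufficiently strong quintic saturation. We assume that long-range interactions dominate, and that the relative noise strength exceeds an explicit bound of order $\sigma^{-1/2}$, where $\sigma$ is the interaction range. In the limit of threshold and large cortical area, every initial map then relaxes to the monochromatic Gaussian random wave. Its pinwheel density tends to π as the resolution of the count is refined. This holds at finite $\sigma$, uniformly in time after an initial transient, and without permutation symmetry. The order $\sigma^{-1/2}$ is optimal for convergence to the random wave. If the local interaction is suppressive instead, the stationary state at weak noise and large $\sigma$ has almost no pinwheels at any fixed resolution. For purely non-local interactions, selection is also proved at any distance from threshold, in a joint limit of weak noise and long range.**

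## 1 Introduction

Neurons in the primary visual cortex prefer contours of a particular orientation. In primates and carnivores this preference varies continuously across the cortex, except at point defects called pinwheels. Their number per squared column spacing is close to π in species that have long evolved separately [1]. Such agreement suggests that the number is set by a general property of the developmental dynamics.

The leading explanation rests on Wolf's Swift–Hohenberg model with long-range interactions [2]. Kaschube, Schnabel and Wolf [3] considered the planforms that solve its amplitude equations. They assigned independent uniform signs and phases to the modes, and found a mean density tending to π as the interaction range diverges. This calculation postulates the ensemble. It leaves open whether the field equation produces that ensemble, whether the initial map matters, and whether the density survives at late times in a large cortex. It also relies on a permutation symmetry that makes all choices of signs energetically equal.

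Later studies of this model and its relatives have used amplitude equations and simulations [1, 4], and have included the development of the long-range connections [5]. Rigorous work on the Swift–Hohenberg equation has constructed quasiperiodic solutions [6, 7] without showing that they attract. Gaussian maps describe the initial, linear stage of development [8], and Gaussian mean-field limits have been proved for reaction–diffusion equations with white-noise data on bounded time intervals [9]. The closest antecedent of our mechanism is Brazovskii's approximate theory of fluctuations near a ring of unstable modes [10, 11]. We take from it the scaling of the noise and the self-consistent Gaussian state.

Here we show that, with noise and quintic saturation, long-range interactions make this Gaussian state attract every initial map in the limit of threshold (Theorem 1). The relative noise strength required tends to zero as the range grows. We then show that this scaling is optimal, and that suppressive local interactions give the opposite outcome (Theorem 2). Finally we treat purely non-local interactions away from threshold (Theorem 3). To our knowledge, these are the first proofs that the full dynamics of a long-range model selects the density π. We begin by defining the observable and the model.

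### 1.1 Pinwheel density and the random wave

An orientation map is a complex field $z(x)$ with preferred orientation $\frac12\arg z$. Pinwheels are its zeros. We choose units in which the column spacing is $\Lambda=2\pi$. The cortex is a square torus of side $\ell$, the spatial mean is $\langle\cdot\rangle$, and expectation is $E$.

A field driven by white noise is continuous but not differentiable, so one pinwheel may consist of a tiny cluster of zeros. We therefore count at a resolution $h>0$:

$$\rho_h(z)=\frac{\Lambda^2}{\pi h^2}\,\big\langle \mathbf 1\{z\text{ has a zero within distance }h\text{ of }x\}\big\rangle .$$

For zeros more than $2h$ apart, this is exactly their number per area $\Lambda^2$.

The *random wave* of variance $m$ is the stationary circular complex Gaussian field on $\mathbb R^2$ whose spectral measure is uniform on the unit circle, with mass $m$. It is ergodic. Its zeros are almost surely non-degenerate and have intensity $1/(4\pi)$ [12, 13]. Let $\rho_h^*$ be $\Lambda^2/(\pi h^2)$ times the probability that it vanishes somewhere in a given closed disc of radius $h$. Counting all zeros bounds $\rho^*_h$ from above. Counting those with no other zero within $2h$ bounds it from below. Hence

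$$\lim_{h\to0}\rho_h^*=\frac{\Lambda^2}{4\pi}=\pi. \tag{1}$$

A *local limit* of random maps $u$ is a limit in law, for locally uniform convergence, of $u(x+\cdot)$, where $x$ is an independent uniform point of the torus. Local limits are stationary fields.

### 1.2 Modeling self-organization with noise

With $L=1+\Delta$, the model is

$$\partial_tz=(r-L^2)z+\kappa|z|^2z-a\,z\,K_\sigma*|z|^2-b\,\bar z\,K_\sigma*z^2-\Gamma|z|^4z+\sqrt{2T}\,\xi . \tag{2}$$

Here $r>0$ is the distance from threshold, $0\le b\le a$, and $\xi$ is standard complex space-time white noise. The kernel is $K_\sigma=\sigma^{-2}K(\cdot/\sigma)$, where $K$ is a radial Schwartz function with $K\ge0$, $\hat K\ge0$ and $\hat K(0)=1$.

*Wolf's interactions* [2, 3] are the case

$$\hat K(k)=e^{-|k|^2/2},\qquad \kappa=1-g,\qquad a=2b=2-g,\qquad 0\le g\le2 .$$

Permutation symmetry means $a=2b$. We do not assume it.

For $\kappa>0$ the energy of the cubic model is unbounded below, so a Gibbs state requires saturation. We take $\Gamma>0$, except in Section 2.8. The quintic term does not enter the cubic amplitude equations.

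We write

$$T=4\theta r^{3/2}.$$

For small $r$, this noise would sustain a mean square amplitude $\theta r$ in the linear equation with parameter $-r$. A mature map has mean square amplitude of order $r$. Thus $\theta$ is the relative strength of the noise.

The nonlinear terms derive from the energy density $\mathcal E(z)=\frac12Q(z)+\frac\Gamma3\langle|z|^6\rangle$, where

$$Q(z)=a\langle|z|^2K_\sigma*|z|^2\rangle+b\langle\bar z^2K_\sigma*z^2\rangle-\kappa\langle|z|^4\rangle .$$

The non-local part of $Q$ is convex. Indeed, its second-order term in a direction $w$ is

$$4a\langle \operatorname{Re}(\bar zw)\,K_\sigma*\operatorname{Re}(\bar zw)\rangle+4b\langle\overline{zw}\,K_\sigma*(zw)\rangle+2a\langle|w|^2K_\sigma*|z|^2\rangle+2b\operatorname{Re}\langle\bar w^2K_\sigma*z^2\rangle .$$

The first two terms are nonnegative because $\hat K\ge0$. The last two have a nonnegative sum because $K\ge0$ and $b\le a$. The local part of $\mathcal E$ has Hessian bounded below. So there are constants $c,C>0$, independent of $\ell$, such that

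$$\mathcal E(z)+C\langle|z|^2\rangle\ \text{ is convex},\qquad \mathcal E(z)\ge c\langle|z|^2\rangle^2-C. \tag{3}$$

After the stochastic convolution is subtracted, the standard monotonicity method applies [14]. Equation (2) has a unique global solution for every initial map in $L^2$, and this solution is the limit of its Galerkin approximations.

### 1.3 The self-consistent Gaussian state

The interaction function of the model is

$$G(k,q)=a-2\kappa+a\hat K_\sigma(k-q)+2b\hat K_\sigma(k+q).$$

Let $\beta$ be the mean of $\hat K_\sigma(k-q)$ over unit vectors $k,q$. Then $\beta=O(1/\sigma)$, and the mean of $G$ is

$$\bar G=a-2\kappa+\varepsilon,\qquad \varepsilon=(a+2b)\beta .$$

Brazovskii's equations

$$1+\mu=\bar Gm,\qquad m=\theta/\sqrt\mu \tag{4}$$

determine a unique rate $\mu>0$ and variance $m>0$.

We use two hypotheses. Write $\hat K_\sigma(2)$ for the value of $\hat K_\sigma$ at wavenumber 2. The first hypothesis expresses dominance of the long-range interactions:

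$$0\le\kappa<\big(1-\hat K_\sigma(2)\big)\min(a/2,\,b). \tag{A}$$

For Wolf's interactions it holds whenever $0<g\le1$ and $\sigma$ is large. The second concerns the noise:

$$\bar G>8\varepsilon,\qquad \theta^2\ge\frac{8\varepsilon}{(\bar G-8\varepsilon)^3}. \tag{B}$$

For fixed $K,a,b,\kappa$ with $a>2\kappa$, it holds when $\sigma$ is large and $\theta^2\ge C/\sigma$. Since $\theta=\sqrt\mu\,(1+\mu)/\bar G$ increases with $\mu$, hypothesis (B) gives $\mu\ge8\varepsilon/(\bar G-8\varepsilon)$. Equivalently,

$$\mu\ge8\varepsilon m. \tag{5}$$

## 2 Calculation of pinwheel density

We first show that the Gaussian state asymptotically minimizes the free energy. We then show that any excess free energy is dissipated at a definite rate, and deduce the pinwheel density.

Through Section 2.7, the parameters $K,\sigma,a,b,\kappa,\Gamma,\theta$ are fixed while

$$r\to0,\qquad \ell\sqrt r\to\infty .$$

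Constants and $o(1)$ terms may depend on the fixed parameters. They are uniform in the law of the field, the time and the Galerkin cutoff. Hypothesis (A) is in force in Sections 2.1–2.6. We write $\|f\|_p^p=E\langle|f|^p\rangle$, and $\psi(D)$ denotes the Fourier multiplier with symbol $\psi$.

### 2.1 Free energy

Put $\tau=rt$ and $u=z/\sqrt r=\sum_ku_ke^{ik\cdot x}$. We keep the modes $|k|\le k_{\max}$, where $2\le k_{\max}\le\infty$. Define

$$\lambda_k=\frac{(1-|k|^2)^2}{r}+\mu,\qquad \vartheta=\frac{4\theta}{\ell^2\sqrt r},$$

$$W(u)=\tfrac12Q(u)-\bar Gm\langle|u|^2\rangle+\tfrac12\bar Gm^2+\tfrac{\Gamma r}{3}\langle|u|^6\rangle .$$

By (4), the model becomes

$$du_k=-(\lambda_ku_k+\partial_{\bar u_k}W)\,d\tau+\sqrt{2\vartheta}\,dB_k,$$

with independent complex Brownian motions satisfying $E|B_k(\tau)|^2=\tau$.

Let $\gamma$ be the law of the field $U$ whose Fourier coefficients are independent circular Gaussians of variance

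$$s_k=\frac{\vartheta}{\lambda_k}=\frac{4\theta\sqrt r}{\ell^2\big((1-|k|^2)^2+\mu r\big)} .$$

The lattice spacing $2\pi/\ell$ is much smaller than the width $\sqrt{\mu r}$ of this profile. Comparison with integrals gives

$$\sum_ks_k\delta_k\ \rightharpoonup\ m\times(\text{uniform law on the unit circle}),\qquad \sum_ks_k|k|\le C. \tag{6}$$

By Kolmogorov's criterion, the local limit of $U$ is the random wave of variance $m$.

For a random map $u$ with law $f\,d\gamma$, define

$$H=\vartheta\int f\log f\,d\gamma,\qquad \mathcal F=H+EW(u).$$

The free energy $\mathcal F$ is minimized by the Gibbs measure, which is proportional to $e^{-W/\vartheta}d\gamma$. This measure is invariant under the dynamics, and we call it the *stationary state*.

We need three standard facts. First, Talagrand's transport inequality [15] provides a coupling $u=U+v$, with $U$ of law $\gamma$, such that

$$r^{-1}\|Lv\|_2^2+\mu\|v\|_2^2\le H. \tag{7}$$

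Second, let the cutoff be finite and put $R_k=\vartheta\,\partial_{\bar u_k}\log f$. The Gaussian logarithmic Sobolev inequality [16] states that

$$H\le\mathcal I:=\sum_k\lambda_k^{-1}E|R_k|^2. \tag{8}$$

Third, at finite cutoff the law of $u(\tau)$ is the Wasserstein gradient flow of $\mathcal F/2$ [17, Section 11.2]. Thus $\mathcal F$ is locally absolutely continuous for $\tau>0$, and

$$\frac{d\mathcal F}{d\tau}=-2\sum_kE|J_k|^2,\qquad J_k=R_k+\partial_{\bar u_k}W. \tag{9}$$

If the Hessian of $W$ is at least $-A$, with $A\ge0$, the evolution variational inequality for this flow also gives

$$\mathcal F(\tau+s)\le EW(U)+s^{-1}e^{As}\big(\|u(\tau)\|_2^2+\|U\|_2^2\big). \tag{10}$$

### 2.2 Long-range interactions: A sum of squares

The local term of $Q$ has a negative sign. We remove it, up to an error that vanishes on the critical circle. The geometric input is the elementary fact behind Zygmund's $L^4$ inequality [18]: four unit vectors in the plane that sum to zero cancel in pairs.

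Write $\hat K_\sigma(k)=\phi(|k|^2)$, with $\phi$ smooth on $\mathbb R$. Since $\phi(0)=1$, we can choose a nonnegative radial $\hat K^\dagger\in C_c^\infty$ that equals $\phi(4-|k|^2)$ for $|k|\le2$. Put $\psi=\hat K_\sigma-\hat K^\dagger$ and

$$\mathcal R(u)=(1-\phi(4))\langle|u|^4\rangle-2\langle|u|^2\psi(D)|u|^2\rangle-\langle\bar u^2\psi(D)u^2\rangle .$$

As a form in $(u,u,\bar u,\bar u)$, with frequencies $k_1+k_2+k_3+k_4=0$, it has symbol

$$S=1-\phi(4)-\psi(p)-\psi(p')-\psi(p''),\qquad (p,p',p'')=(k_1+k_2,\ k_1+k_3,\ k_1+k_4).$$

The four functions $1-|k_i|^2$ have the same linear span as

$$d=|p|^2+|p'|^2+|p''|^2-4,\qquad p\cdot p',\qquad p\cdot p'',\qquad p'\cdot p''.$$

At a common zero, the vectors $p,p',p''$ are mutually orthogonal. One of them therefore vanishes, and the squared lengths of the other two sum to 4. The values of $\psi$ at these two cancel, while $\psi(0)=1-\phi(4)$. Hence $S=0$ at every common zero.

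Next, $S$ is locally a combination of the functions $1-|k_i|^2$ with smooth coefficients. This is clear away from their common zeros. Near a common zero we may assume $p\ne0$. Decompose $p'$ and $p''$ into components parallel and perpendicular to $p$. Then

$$(\arg p,\ d,\ p'_\parallel,\ p''_\parallel,\ p'_\perp,\ p''_\perp)$$

are local coordinates. The four functions generate the same ideal as $d$, $p'_\parallel$, $p''_\parallel$ and $p'_\perp p''_\perp$. By Taylor's formula, every smooth function vanishing on their zero set lies in this ideal.

Choose $\zeta\in C_c^\infty(\mathbb R^2)$ equal to 1 near the unit circle, and set

$$\omega(k)=\frac{1-|k|^2}{1+|k|^2}.$$

A partition of unity gives $S\prod_i\zeta(k_i)=\sum_i\omega(k_i)t_i$ with $t_i\in C_c^\infty$. The rest, $S\,(1-\prod_i\zeta(k_i))$, telescopes into four terms, each containing a factor $1-\zeta(k_i)$. The function $(1-\zeta)/\omega+1$ belongs to $H^2(\mathbb R^2)$, so it has an integrable inverse Fourier transform. Altogether,

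$$S=\sum_i\omega(k_i)S_i,$$

where each $S_i$ is the Fourier transform of a finite measure.

Thus $\mathcal R$ is a superposition of products of four translated fields, one of which carries $\omega(D)$. For any splitting $u=U+v$, Hölder's inequality gives

$$E|\mathcal R(u)|\le C_1\big(\|\omega(D)U\|_4\|u\|_4^3+\|Lv\|_2\|u\|_6^3\big). \tag{11}$$

The constant $C_1$ depends only on $K$ and $\sigma$.

Finally, put $\kappa'=\kappa/(1-\phi(4))$ and

$$\psi_1=(a-2\kappa')\hat K_\sigma+2\kappa'\hat K^\dagger,\qquad \psi_2=(b-\kappa')\hat K_\sigma+\kappa'\hat K^\dagger .$$

By (A), these symbols are nonnegative and $\psi\le C\psi_j$ for $j=1,2$. Define the nonnegative form

$$Q^+(u)=\langle|u|^2\psi_1(D)|u|^2\rangle+\langle\bar u^2\psi_2(D)u^2\rangle .$$

We have obtained

$$Q=Q^+-\kappa'\mathcal R,\qquad \langle|u|^4\rangle\le C\big(Q^+(u)+|\mathcal R(u)|\big). \tag{12}$$

Note that $\psi_1(0)=a-2\kappa$. Over unit vectors $k,q$, the means of $\psi_1(k\pm q)$ and $\psi_2(k\pm q)$ are $a\beta$ and $b\beta$.

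### 2.3 Perturbations of the random wave

In this subsection only, $U$ is the random wave of variance $m$ on the plane. Let $v$ be any field that is jointly stationary with $U$ and satisfies $Lv=0$ and $E|v|^4<\infty$. No independence is assumed. Define the real-linear map

$$\mathcal H_Uw=w\,\psi_1(D)|U|^2+\bar w\,\psi_2(D)U^2-\bar Gm\,w .$$

We bound its quadratic form at $U+v$ from below.

The Wick contractions of the cubic terms in $\mathcal H_UU$ sum to

$$m\big(\psi_1(0)+a\beta+2b\beta\big)U=\bar Gm\,U .$$

So $\mathcal H_UU$ lies in the third Wiener chaos. Its spectral measure is dominated by a multiple of the triple convolution of arc length, and is therefore absolutely continuous. Consequently $\mathcal H_UU$ is uncorrelated with $U$ and $v$, whose spectra lie on the circle. Since $\operatorname{Re}(\bar w\,\mathcal H_Uw')$ is symmetric in $w,w'$, we get

$$\operatorname{Re}E\big[\overline{(U+v)}\,\mathcal H_U(U+v)\big]=E\big[|v|^2\psi_1(D)(|U|^2-m)\big]+\operatorname{Re}E\big[\bar v^2\psi_2(D)U^2\big]-\varepsilon mE|v|^2. \tag{13}$$

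Divide the circle into $n$ equal arcs, and let $U_I$ be the spectral component of $U$ on the arc $I$. Call two arcs $I,J$ *separated* if the closure of $I$ meets neither the closure of $J$ nor that of $-J$. For separated arcs, let $c_{IJ}$ and $d_{IJ}$ be the means of $\psi_1(k-q)$ and $\psi_2(k+q)$ over $I\times J$. For other pairs set both to zero. These matrices are symmetric, with nonnegative entries and row sums at most $na\beta$ and $nb\beta$. By the isometry for double Wiener integrals, as $n\to\infty$,

$$\sum c_{IJ}U_I\bar U_J\to\psi_1(D)(|U|^2-m),\qquad \sum d_{IJ}U_IU_J\to\psi_2(D)U^2\qquad\text{in }L^2. \tag{14}$$

Let $E_0$ be conditional expectation given the translation-invariant events of the pair $(U,v)$. Put $\chi_I=E_0[v\bar U_I]$ and $\chi'_I=E_0[vU_I]$. We claim that, for separated arcs,

$$E\big[|v|^2\bar U_IU_J\big]=E\big[\chi_I\bar\chi_J+\chi'_J\bar\chi'_I\big],\qquad E\big[v^2\bar U_I\bar U_J\big]=2E[\chi_I\chi_J]. \tag{15}$$

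To prove this, use smooth Fourier multipliers to write

$$v=v_I+v_J+v_{-I}+v_{-J}+v_0 .$$

The first four spectra lie in small disjoint neighborhoods of the indicated arcs. The spectrum of $v_0$ avoids the four closed arcs.

The spectrum of a product lies in the sum of the spectra, and fields with disjoint spectra are uncorrelated. Moreover, a nonzero sum of two unit vectors determines them up to order. Hence only $v_I\bar v_J+v_{-J}\bar v_{-I}$ contributes to the first expectation in (15), and only $2v_Iv_J$ to the second.

Now regroup each product into a pair of factors associated with $I$ and a pair associated with $J$. For example,

$$v_I\bar v_J\bar U_IU_J=(v_I\bar U_I)\,\overline{(v_J\bar U_J)} .$$

The spectrum of the first pair consists of chords of a neighborhood of $I$, and that of the second consists of chords of a neighborhood of $J$. Such chords are never parallel, so the two spectra meet only at 0. The expectation therefore involves only the spectral components at 0, which are given by $E_0$. Finally, $E_0[v_I\bar U_I]=\chi_I$ and $E_0[v_{-I}U_I]=\chi_I'$. This proves (15).

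Since $U$ is ergodic, it is independent of the invariant events. Under $E_0$, the variables $U_I$ and $\bar U_I$ thus form an orthogonal family with variances $m/n$. Bessel's inequality gives

$$\sum_I\big(|\chi_I|^2+|\chi_I'|^2\big)\le\frac mn\,E_0|v|^2 .$$

Combine this with (14), (15) and the bounds on the row sums. The first two terms on the right of (13) then have modulus at most $a\beta mE|v|^2$ and $2b\beta mE|v|^2$. Therefore

$$\operatorname{Re}E\big[\overline{(U+v)}\,\mathcal H_U(U+v)\big]\ge-2\varepsilon m\,E|v|^2. \tag{16}$$

This is where the long range enters. A perturbation on the critical circle can lower the energy only at a rate $\varepsilon=O(1/\sigma)$, however it is correlated with $U$.

### 2.4 Lower bound on the free energy

Return to the torus and assume

$$\Gamma\ge\Gamma_0:=3+\tfrac32\kappa'^2C_1^2. \tag{C}$$

The constant $\Gamma_0$ depends only on $K,\sigma,\kappa$. Take any law of finite free energy, with the coupling (7), and put $Y=EW+\frac14H$. We show that $Y\ge-o(1)$.

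By (6), $\|\omega(D)U\|_4=o(1)$. Using (7), (11), (12) and Young's inequality, we find

$$Y\ge X+\frac\mu4\|v\|_2^2+\frac1{8r}\|Lv\|_2^2+r\|u\|_6^6-o(1)\big(1+\|u\|_4^4\big), \tag{17}$$

where

$$X=\tfrac12EQ^+(u)-\bar Gm\|u\|_2^2+\tfrac12\bar Gm^2 .$$

The same estimates give

$$\|u\|_4^4\le C\big(1+EQ^+(u)+r^{-1}\|Lv\|_2^2+r\|u\|_6^6\big).$$

Since $\|u\|_2\le\|u\|_4$, it follows from (17) that

$$\|u\|_4^4+r^{-1}\|Lv\|_2^2\le C\big(1+\max(Y,0)\big). \tag{18}$$

So far (B) has not been used. Assume it now, and suppose that $Y$ stays below a negative constant along a sequence. By (18), $\|u\|_4$ and $\|v\|_4$ are bounded and $\|Lv\|_2\to0$. In two dimensions $H^2$ embeds compactly into the continuous functions on a disc. So a subsequence of the pairs $(U,v)$ has a local limit, and this limit satisfies the assumptions of Section 2.3.

The form $Q^+$ is a nonnegative quadratic form in the pair $(|u|^2,u^2)$. It therefore lies above its tangent at $(|U|^2,U^2)$. As $EQ^+(U)\to\bar Gm^2$, this gives

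$$X\ge\operatorname{Re}E\langle\bar u\,\mathcal H_Uu\rangle-o(1).$$

The integrand is bounded in $L^{4/3}$, and the kernels of $\psi_1(D)$ and $\psi_2(D)$ are integrable. We may thus pass to the local limit. By (5), (16) and (17), with $v$ now denoting the limit field,

$$\liminf Y\ge\big(\tfrac\mu4-2\varepsilon m\big)E|v|^2\ge0 .$$

This is a contradiction. We conclude that, uniformly over all laws,

$$Y\ge-o(1),\qquad\text{and hence}\qquad \mathcal F=\tfrac34H+Y\ge\tfrac34H-o(1). \tag{19}$$

### 2.5 Relaxation from arbitrary initial maps

Inequality (19) identifies the states of low free energy. We must also exclude trapping in other states, such as stripes or pinwheel crystals. Let the cutoff be finite.

Gaussian integration by parts gives

$$\sum_k\lambda_k^{-1}\operatorname{Re}E[\bar R_kJ_k]=\mathcal I+E\,\mathcal NW,\qquad \mathcal NW=\sum_k\Big(\operatorname{Re}\big(\bar u_k\partial_{\bar u_k}W\big)-s_k\,\partial_{u_k}\partial_{\bar u_k}W\Big).$$

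This is valid at almost every time, because the solution has all moments and finite dissipation. We have $\operatorname{Re}(\bar R_kJ_k)\le\frac14|R_k|^2+|J_k|^2$ and $\lambda_k\ge\mu$. Together with (8), this yields

$$\frac1\mu\sum_kE|J_k|^2\ge\tfrac34H+E\,\mathcal NW. \tag{20}$$

The main point is that $W$ is nearly an eigenfunction of $\mathcal N$. Direct differentiation gives

$$\mathcal NW=Q-\bar Gm\langle|u|^2\rangle+\Gamma r\langle|u|^6\rangle-\sum_ks_k\Big(\sum_qG(k,q)|u_q|^2-\bar Gm+3\Gamma r\langle|u|^4\rangle\Big). \tag{21}$$

The function $G$ is bounded and Lipschitz. By (6), uniformly in $q$,

$$\sum_ks_kG(k,q)=\bar Gm+O(|\omega(q)|)+o(1).$$

By (7), $\|\omega(D)u\|_2^2\le o(1)+2rH$. Substituting into (21), we obtain

$$E\,\mathcal NW\ge2EW-o(1)\big(1+H+\|u\|_4^4\big).$$

By (18) and (19), the right side of (20) is therefore at least

$$\tfrac14H+2Y-o(1)(1+H+|Y|)\ \ge\ \tfrac3{16}H+\tfrac14Y-o(1)\ =\ \tfrac14\mathcal F-o(1).$$

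With (9), this proves

$$\frac{d\mathcal F}{d\tau}\le-\frac\mu2\,\mathcal F+o(1). \tag{22}$$

It remains to bound $\mathcal F$ at an early time. In the original variables, let $Z$ solve

$$\partial_tZ=-(L^2+1)Z+\sqrt{2T}\,\xi,\qquad Z(0)=0,$$

with the same cutoff. The norm $\|Z\|_6$ is uniformly bounded. Put $w=z-Z$. By the convexity in (3), the derivative of $\mathcal E$ at $z$ in the direction $w$ is at least

$$\mathcal E(z)-\mathcal E(Z)-C\langle|w|^2\rangle .$$

By the lower bound in (3), the quantity $y=\|w\|_2^2$ then satisfies $\dot y\le C-cy^2$. Hence $\|z\|_2\le C$ at $t=1$, whatever the initial map.

In the rescaled variables this says $\|u\|_2^2\le C/r$ at $\tau=r$. The Hessian of $W$ is at least $-C/r$, so (10) gives $\mathcal F(2r)\le Cr^{-2}$. Integrating (22) and using (19), we arrive at

$$H(\tau)\le Cr^{-2}e^{-\mu\tau/2}+o(1)\qquad\text{for all }\tau\ge2r. \tag{23}$$

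The bound is uniform in the cutoff. Relative entropy is jointly lower semicontinuous, so (23) also holds for the full equation (2).

### 2.6 Pinwheel density near threshold

Let $\tau\ge5\mu^{-1}\log(1/r)$. By (7) and (23), there is a coupling $u=U+v$ with

$$\|v\|_2+\|Lv\|_2\to0 .$$

By the Sobolev inequality, $v$ tends to zero in probability, uniformly on any disc of fixed radius around a uniform point. The local limit of $u$ is therefore the random wave.

Now look at the map around two independent uniform points. Given the points, the two views of $U$ are jointly Gaussian. Their cross-covariance has mean square $\sum_ks_k^2$, which tends to zero. So the two views of $u$ converge jointly to independent random waves.

Almost surely, the zeros of the random wave are non-degenerate and none lies on a given circle. Non-degenerate zeros have degree $\pm1$ and persist under uniformly small perturbations. The indicator of having a zero in a closed disc of radius $h$ is thus almost surely continuous at the random wave. Applying this at one point and then at two points gives

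$$E\rho_h\to\rho_h^*,\qquad E\rho_h^2\to(\rho_h^*)^2 .$$

We have proved the main result.

**Theorem 1.** *Fix a model (2) satisfying (A), (B) and (C), with $T=4\theta r^{3/2}$, and let $\mu,m$ solve (4). Let $r\to0$ and $\ell\sqrt r\to\infty$. For each $r$ choose any initial map in $L^2$ and any time*

$$t\ge\frac{5}{\mu r}\log\frac1r .$$

*Then the local limit of $z(t)/\sqrt r$ is the random wave of variance $m$. For every $h>0$,*

$$\rho_h(z(t))\to\rho_h^*\quad\text{in probability},\qquad\text{and}\qquad\lim_{h\to0}\rho_h^*=\pi .$$

*In particular, for Wolf's interactions with $0<g\le1$ and any $\theta>0$, this holds for every sufficiently large finite $\sigma$ and every $\Gamma\ge\Gamma_0$.*

There is no upper restriction on $t$ or $\ell$. The estimates are uniform in the initial map, so they also cover the stationary state.

### 2.7 Weaker noise and suppressive local interactions

Next we test the hypotheses, using Wolf's interactions in the stationary state. If a field has mean $\Phi$ and independent circular Gaussian fluctuations of variances $x_ks_k$, then

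$$H=\sum_k\lambda_k|\Phi_k|^2+\vartheta\sum_k(x_k-1-\log x_k). \tag{24}$$

**Weaker noise.** Let $0<g\le1$, let $\sigma$ be large, and let $\Gamma\ge\Gamma_0$. Put $n=\lfloor\sigma\rfloor$. Take a planform $\Phi$ with $n$ equal amplitudes, unit wavevectors at the angles $j\pi/n$ for $0\le j<n$, and $\langle|\Phi|^2\rangle=0.9m$. Round its wavevectors to the lattice.

As $r\to0$, we have $Q(\Phi)\to(0.9m)^2e_n$, where $ne_n=\frac12G(k_0,k_0)+\sum_{j=1}^{n-1}G(k_0,k_j)$. As $\sigma\to\infty$,

$$\sigma(e_n-g)\to1-g+2(2-g)\sum_{j\ge1}e^{-\pi^2j^2/2}<0.52\,(2-g),$$

$$\sigma(\bar G-g)\to\sqrt{2/\pi}\,(2-g)>0.79\,(2-g).$$

So $e_n\le\bar G-1/(4\sigma)$ for large $\sigma$.

Add to $\Phi$ Gaussian fluctuations of variances $\vartheta/(\lambda_k+99\mu)$. Their total mass tends to $0.1m$, and Wick's formula gives

$$EW\to\tfrac12(0.9m)^2(e_n-\bar G)\le-\frac{m^2}{10\sigma}.$$

Here $0.01\le x_k\le1$ and $1-x_k\le99\mu/\lambda_k$. So (24) gives $H\le C\mu m+o(1)$, with an absolute constant $C$. Moreover $\mu m=\theta^2/m$ and $m\ge1/\bar G\ge\frac12$. If $\theta^2\sigma$ is below a suitable absolute constant, the stationary state therefore has $\limsup\mathcal F<0$.

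Since $Y\le\mathcal F$, inequalities (17) and (18) show that $\|u\|_4$ is bounded and $\limsup X<0$. Suppose that a subsequence had as its local limit a random wave of some variance $m'$. Then $\|u\|_2^2\to m'$. Approximate $\psi_1,\psi_2$ from below by squares of smooth compactly supported symbols. Fatou's lemma gives $\liminf EQ^+\ge\bar Gm'^2$, and hence

$$\liminf X\ge\tfrac12\bar G(m'-m)^2\ge0 .$$

This is a contradiction, so no local limit is a random wave.

**Suppressive local interactions.** Let $1<g\le2$ and $\theta\le1$, and put $\eta=\sqrt\theta+e^{-2\sigma^2}$. In this paragraph $C$ depends only on $g$.

Define $\gamma$ and $H$ with $\theta$ in place of $\mu$, so that the mass of $U$ tends to $\sqrt\theta$. With $\nu=1+\theta$, the stationary state minimizes

$$H+E\Big[\tfrac12Q(u)-\nu\langle|u|^2\rangle+\tfrac12\nu^2+\tfrac{\Gamma r}3\langle|u|^6\rangle\Big].$$

Take the trial field $e^{ik\cdot x}+U$, with $k$ a lattice point nearest to the unit circle. By (24) and Wick's formula, it gives a value at most $C\eta+o(1)$. On the other hand,

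$$Q\ge(g-1)\langle|u|^4\rangle+(2-g)\langle|u|^2\rangle^2,$$

so the bracket is at least $\frac{g-1}2\langle(|u|^2-\nu)^2\rangle$. In the stationary state, therefore,

$$H+\big\||u|^2-\nu\big\|_2^2\le C\eta+o(1).$$

By (7), local limits exist along subsequences and solve $Lu=0$. They satisfy $E(|u|^2-\nu)^2\le C\eta$.

Let $D_R$ be the closed disc of radius $R$. If $Lu=0$ and $\int_{D_2}(|u|^2-\nu)^2\le1$, interior estimates bound $\nabla u$ on $D_{3/2}$. A zero in $D_1$ thus forces this integral to exceed a positive absolute constant. By Markov's inequality, the limit has a zero in $D_1$ with probability at most $C\eta$. Having a zero in a closed disc is a closed event, so the bound passes to the upper limit of the probabilities.

These two calculations establish the following.

**Theorem 2.** *Consider the stationary state of (2) with Wolf's interactions and $T=4\theta r^{3/2}$, as $r\to0$ and $\ell\sqrt r\to\infty$.*

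*(a) There is an absolute constant $c>0$ with the following property. If $0<g\le1$, $\sigma\ge\sigma_0(g)$, $\Gamma\ge\Gamma_0$ and $0<\theta^2\le c/\sigma$, then no subsequence of $z/\sqrt r$ has a random wave as its local limit.*

*(b) If $1<g\le2$, $\Gamma>0$, $0<\theta\le1$ and $0<h\le1$, then*

$$\limsup E\rho_h\le C(g)\,h^{-2}\big(\sqrt\theta+e^{-2\sigma^2}\big).$$

### 2.8 Finite distance from threshold

For purely non-local interactions, $Q$ is already a sum of squares. Neither saturation nor closeness to threshold is then needed.

Let $\kappa=\Gamma=0$ and $a>0$, and fix any $r>0$. Now (3) holds uniformly in $\sigma$. We take the limit

$$\theta\to0,\qquad\theta^3\sigma^2\to\infty,\qquad\ell\ge\sigma,$$

and put $\delta=1/(\theta\sigma^2)$, so that $\delta=o(\theta^2)$.

In the definition of $W$, replace $\bar G$ by $a$. Choose $\mu$ and $m$ so that $1+\mu=am$ and $m=\sum_ks_k$, with the sum taken over all modes. This sum decreases with $\mu$. Because $\ell\theta\to\infty$, it is asymptotic to $\theta/\sqrt\mu$ when $\mu$ is of order $\theta^2$. Hence there is a solution with $\mu\sim a^2\theta^2$ and $m\to1/a$, and (6) holds with limiting mass $1/a$. Take the cutoff so large that the omitted modes have mass at most $\delta$.

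We have

$$W\ge\tfrac a2\big(\langle|u|^2\rangle-m\big)^2\ge0 .$$

Since $\max_k s_k\le C/(\theta\ell^2)$ and $\ell\ge\sigma$, we also have $\sum_ks_k\hat K_\sigma(k\pm q)\le C\delta$ for all $q$. Equation (21) then gives

$$\mathcal NW\ge2W-C\delta\big(1+\langle|u|^2\rangle\big)\ge W-C\delta .$$

By (9) and (20),

$$\frac{d\mathcal F}{d\tau}\le-\mu(\mathcal F-C\delta).$$

The early-time estimate of Section 2.5 now reads $\mathcal F(2r)\le C$. Consequently $H\le Ce^{-\mu\tau}+C\delta$, and the cutoff can be removed as before.

For $\tau\ge4(a\theta)^{-2}\log(1/\theta)$ this bound is $o(\mu)$. So (7) gives $\|v\|_2+\|Lv\|_2\to0$, and the argument of Section 2.6 applies unchanged.

**Theorem 3.** *In (2), let $\kappa=\Gamma=0$ and $a>0$, and fix $K,a,b$ and any $r>0$. This includes Wolf's cubic equation at $g=1$ with additive noise. Let $T=4\theta r^{3/2}$, with $\theta\to0$, $\theta^3\sigma^2\to\infty$ and $\ell\ge\sigma$. Choose arbitrary initial maps in $L^2$ and arbitrary times*

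$$t\ge\frac{4}{a^2r\theta^2}\log\frac1\theta .$$

*Then the local limit of $z(t)$ is the random wave of variance $r/a$, and $\rho_h(z(t))\to\rho_h^*$ in probability for every $h>0$.*

## 3 Discussion

We derived the pinwheel density π from the dynamics of a noisy field equation, without assuming the form of its solutions. Long-range interactions act by making the energy nearly indifferent to order. A pattern on the critical circle can gain only $O(1/\sigma)$ over the random wave, while ordering costs entropy worth about $\theta^2$. When the cost exceeds the gain by a fixed factor, the free energy decays at a rate independent of cortical size.

The authors of [3] asked whether different classes of models can be told apart by their pinwheel statistics. For Wolf's interactions with noise and saturation, Theorems 1 and 2 give a sharp answer. Take the stationary state in the limit of threshold, with $\Gamma$ sufficiently large. Then let $\theta\to0$ and $\theta^2\sigma\to\infty$, and finally refine the resolution. The pinwheel density tends to

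$$\pi\quad\text{for }0<g\le1,\qquad\qquad 0\quad\text{for }1<g\le2 .$$

The dividing line $g=1$ is the one found from the amplitude equations [2, 3]. The value π persists under changes of the kernel and under loss of permutation symmetry, within the class of Section 1.2 and hypotheses (A)–(C).

The selected state differs from the planforms of [3]. In the limit its spectrum is continuous and isotropic, and its density is π already at finite interaction range. It is also a fluctuating state. The theorems control its statistics at every late time, but they do not say that individual pinwheels stay in place.

Several questions remain open. The results are asymptotic and the constant in (B) is not optimized, so they give no error bound at the parameter values of a particular cortex. Theorem 2(a) shows that a different state takes over below noise of order $\sigma^{-1/2}$. We have not determined the pinwheel density in that regime or for the noise-free dynamics.
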